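# The Optimality Conditions of Box QP Give Exact Semidefinite Relaxations at an Order Linear in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Chen showed that relaxing the optimality conditions of a box-constrained quadratic program does not improve Shor's bound. We prove that the moment relaxation of the first-order conditions is exact at order $2r+1$ whenever the Hessian is a nonnegative diagonal matrix plus a matrix of rank at most $r$, where $r\ge1$. This order is independent of the number of variables, and no nondegeneracy is assumed. Over the simplex, adding the second-order conditions gives exactness at order $6r+7$ for a diagonal of arbitrary sign. In contrast, for every $\delta>0$, polynomial-size semidefinite relaxations whose constraints do not depend on the objective have error above $n^{2-\delta}$, for large $n$, on some box-constrained instances of rank at most five with entries in $\{0,\pm1\}$. The main tool is a Nullstellensatz for families of convex sets, which we prove using the Brouwer degree.

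## 1 Introduction

We consider semidefinite programming (SDP) relaxations of the box-constrained quadratic program

$$f^*:=\min\Big\{f(x):=\tfrac12x^TQx+c^Tx\ :\ 0\le x\le e\Big\},\tag{1}$$

where $Q\in\Re^{n\times n}$ is symmetric and $e$ is the all-ones vector.

Every minimizer of (1) satisfies the first- and second-order optimality conditions, so one may hope to tighten a relaxation by including them. Burer and Chen (2007) found that doing so leaves Shor's bound unchanged, although the second-order conditions helped within branch-and-bound. Yıldırım (2025) proved that the first-order conditions also leave the reformulation-linearization (RLT) and SDP-RLT bounds unchanged over polytopes.

At high orders of the moment hierarchy of Lasserre (2001), optimality conditions are known to produce finite convergence under suitable hypotheses (Nie et al., 2006; Demmel et al., 2007; Nie, 2019). However, the explicit bounds on the required order grow with $n$ (Hua and Qu, 2021; Mai, 2022). They do not show what the conditions achieve in a relaxation of polynomial size.

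Our main result is that the conditions let the hierarchy exploit low rank. Suppose that

$$Q=D+R,\qquad D\text{ diagonal},\qquad \operatorname{rank}R\le r,\qquad r\ge1.\tag{2}$$

*If $D\succeq0$, then the moment relaxation of the first-order conditions is exact at order $2r+1$, for every $n$ and every $c$.* The matrix $R$ may be indefinite, and there may be infinitely many minimizers. The relaxation has size $n^{O(r)}$ and is written down without knowing the decomposition (2).

Fixed-rank instances of (1) can already be solved in polynomial time by enumerating the faces of a zonotope (Allemand et al., 2001; Hladík et al., 2021). Our contribution is that one general-purpose convex relaxation solves them. Earlier exact SDP formulations rely on other structure, such as very small dimension (Anstreicher and Burer, 2010) or sparsity (Khajavirad, 2026). Guarantees based on a few large eigenvalues, such as those of Barak et al. (2011), are approximate. To our knowledge, no exactness bound depending only on the rank was known.

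The paper is organized as follows. Section 2 states the optimality conditions, allowing linear equations as well. Section 3 defines the order-$k$ relaxations $(\mathrm{SDP}_1^k)$ and $(\mathrm{SDP}_{12}^k)$, whose subscripts record the conditions used. Section 4 proves the main result. It also shows that, when $D\succeq0$ and $c$ is generic, order $r+2$ describes the convex hull of the KKT points.

Section 5 takes up Burer and Chen's suggestion to carry the second-order conditions to the simplex. There, $(\mathrm{SDP}_{12}^{6r+7})$ is exact under (2) with no sign restriction on $D$.

Section 6 shows that each ingredient of the main result is needed. Polynomial-size SDPs with objective-independent constraints fail at rank five. Linear RLT relaxations of the first-order conditions fail at rank three until degree $n$. Over the box, the assumption $D\succeq0$ cannot be dropped, and the order must grow linearly with $r$.

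### 1.1 Notation and terminology

The support of a vector is the set of its nonzero coordinates, and the support of a monomial is the set of its variables. We identify a variable $u_j$ with its index and write $u^S:=\prod_{j\in S}u_j$. The $i$-th unit vector is $e_i$, and $\circ$ is the Hadamard product. A relaxation is *exact* if its optimal value is $f^*$.

## 2 Optimality Conditions

To treat the box and the simplex together, we work with

$$f^*:=\min\{f(x)\ :\ Ax=b,\ \ x\ge0,\ \ x_i\le1\ \ (i\in U)\},\tag{3}$$

where $A\in\Re^{m\times n}$, $U\subseteq\{1,\dots,n\}$, and the feasible set is nonempty and bounded. Problem (1) has $m=0$ and $U=\{1,\dots,n\}$.

Introduce slacks $s_i$ and multipliers $y_i$ for $i\in U$, reading $y_i$ as zero for $i\notin U$. Let $z$ and $\mu$ be the multipliers of $x\ge0$ and $Ax=b$. Collect the sign-constrained variables in $u=(x,s,y,z)\in\Re^N$. Let $\Lambda$ be the affine space of all $(u,\mu)$ satisfying

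$$Ax=b,\qquad x_i+s_i=1\ \ (i\in U),\qquad Qx+c+A^T\mu+y-z=0.\tag{4}$$

A *KKT point* is a point of $\Lambda$ with $u\ge0$ at which all products $x_iz_i$ and $s_iy_i$ vanish. Put $w_i:=x_is_i$ for $i\in U$ and $w_i:=x_i$ otherwise. The second-order, or *local convexity*, condition is

$$v^TQv\ge0\quad\text{whenever }Av=0\text{ and }v_i=0\text{ for all }i\text{ with }w_i=0.\tag{5}$$

Every minimizer extends to a KKT point satisfying (5).

We call the pairs $\{x_i,z_i\}$, $\{s_i,y_i\}$ and $\{y_i,z_i\}$ *conflicting*. The third product vanishes with the first two, because on $\Lambda$

$$y_iz_i=y_i(x_iz_i)+z_i(s_iy_i).\tag{6}$$

The following facts are classical; part (i) goes back to Giannessi and Tomasin (1973). Neither part requires $u\ge0$.

**Proposition 2.1.** *Let $\varphi:=\frac12(c^Tx-b^T\mu-e^Ty)$.*

*(i) On $\Lambda$, we have $f=\varphi+\frac12(x^Tz+s^Ty)$.*

*(ii) If a set $\tau$ of variables contains no conflicting pair, then $\varphi$ is constant on the points of $\Lambda$ with $\operatorname{supp}u\subseteq\tau$.*

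*Proof.* For (i), multiply the last equation of (4) by $x^T$ and use the other two.

For (ii), take two such points. At both, $f=\varphi$. Since $f$ is quadratic with gradient $z-y-A^T\mu$,

$$f(x')-f(x)=\tfrac12\big(z+z'-y-y'-A^T(\mu+\mu')\big)^T(x'-x).$$

For each $i$, either $z_i=z_i'=0$ or $x_i=x_i'=0$. Likewise, either $y_i=y_i'=0$ or $x_i=x_i'=1$. Also $A(x'-x)=0$. So the right-hand side is zero. □

We will describe the possible supports of KKT points by convex sets in a space of small dimension. A *model of dimension $d\ge1$* assigns a convex set $C_j\subseteq\Re^d$ to each variable $u_j$, so that conflicting variables receive disjoint sets. A set $S$ of variables is *compatible* if $\bigcap_{j\in S}C_j\ne\emptyset$. The empty set is compatible.

Only the collection of compatible sets matters, so we may assume that the $C_j$ are compact when convenient. Indeed, choose a common point $t_S$ for each compatible $S$, and replace $C_j$ by $\operatorname{conv}\{t_S:j\in S\}$.

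Our basic model comes from (2). Let

$$\rho:=\max\{1,\ \operatorname{rank}[\,R\ \ A^T\,]\}\le r+m,$$

and let $T\subseteq\Re^n$ be a $\rho$-dimensional subspace containing the columns of $R$ and $A^T$. For $t\in T$, put $\theta_i(t):=-c_i-t_i$. When $D_{ii}\ge0$, assign the following subsets of $T$, the last two only for $i\in U$:

$$x_i:\{\theta_i\ge0\},\qquad z_i:\{\theta_i<0\},\qquad s_i:\{\theta_i\le D_{ii}\},\qquad y_i:\{\theta_i>D_{ii}\}.\tag{7}$$

If $D\succeq0$, then (7) is a model of dimension $\rho$.

## 3 Semidefinite Relaxations

### 3.1 The relaxations $(\mathrm{SDP}_1^k)$ and $(\mathrm{SDP}_{12}^k)$

Let $\mathcal P_j$ be the space of polynomial functions of degree at most $j$ on $\Lambda$. Lasserre's relaxation of the first-order conditions, which we call $(\mathrm{SDP}_1^k)$, optimizes over linear functionals $L$ on $\mathcal P_{2k}$:

$$\begin{aligned}
\min\quad&L(f)\\
\text{s.t.}\quad&L(1)=1,\quad L(p^2)\ge0&&\forall\,p\in\mathcal P_k&&\text{(8a)}\\
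&L(u_jp^2)\ge0&&\forall\,p\in\mathcal P_{k-1},\ \forall\,j&&\text{(8b)}\\
&L(x_iz_ip)=0,\quad L(s_iy_ip)=0&&\forall\,p\in\mathcal P_{2k-2},\ \forall\,i.&&\text{(8c)}
\end{aligned}$$

To obtain $(\mathrm{SDP}_{12}^k)$, we add

$$L(v^TQv)\ge0\quad\text{for all }v\in(\mathcal P_k)^n\text{ with }Av=0\text{ and each }v_i\text{ a multiple of }w_i.\tag{9}$$

The admissible $v$ form a linear space, so (9) is a linear matrix inequality. For the box, the choices $v=w\circ h$ with $h\in\Re^n$ give Burer and Chen's constraint $Q\circ L(ww^T)\succeq0$.

Both programs have size $(n+m)^{O(k)}$. Evaluation at a minimizer and its multipliers is feasible for both, so their values are at most $f^*$. By Proposition 2.1(i), every feasible $L$ has $L(f)=L(\varphi)$.

### 3.2 Properties of feasible solutions

Fix $L$ feasible for $(\mathrm{SDP}_1^k)$. We call $p\in\mathcal P_{k-1}$ *null* if $L(p^2)=0$. By (8a), the null polynomials form a linear space.

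**Lemma 3.1.** *Let $p\in\mathcal P_j$ be null, where $j\le k-1$. Then $pq$ is null for all $q\in\mathcal P_{k-1-j}$, and $L(pq)=0$ for all $q\in\mathcal P_{2k-1-j}$.*

*Proof.* By Cauchy–Schwarz, $L(pq)=0$ for $q\in\mathcal P_k$. If $j\le k-2$ and $\psi$ is affine, it follows that $L((p\psi)^2)=L(p\cdot p\psi^2)=0$. Iterating proves the first claim. For the second, split each monomial of $q$ into a factor in $\mathcal P_{k-1-j}$ and a factor in $\mathcal P_k$. □

If $q\in\mathcal P_{k-1}$ is not null, there is a unique point $\xi_q\in\Lambda$ with

$$\psi(\xi_q)=L(q^2\psi)/L(q^2)\qquad\forall\,\psi\in\mathcal P_1.$$

By (8b), this point has $u\ge0$.

**Lemma 3.2.** *Suppose $|S|\le k-1$ and $q=u^S$ is not null. At $\xi_q$, every variable in $S$ is positive, and every variable that conflicts with a member of $S$ is zero.*

*Proof.* Let $j\in S$. The form $(p,p')\mapsto L(u_jpp')$ is positive semidefinite on $\mathcal P_{k-1}$. If $L(u_jq^2)=0$, then Cauchy–Schwarz applied to $q$ and $q/u_j$ gives $L(q^2)=0$, a contradiction.

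If $u_l$ conflicts with $u_j$, then $q^2u_l$ is $u_ju_l$ times a polynomial of degree at most $2k-3$. So $L(q^2u_l)=0$ by (8c) and (6). □

**Lemma 3.3.** *Let $S$ be a set of at most $k-1$ variables, all belonging to indices $i$ with $D_{ii}\ge0$. If their sets in (7) have no common point, then $u^S$ is null.*

*Proof.* Suppose $q=u^S$ is not null, and evaluate $t:=Rx+A^T\mu\in T$ at $\xi_q$. By (4),

$$\theta_i(t)=D_{ii}x_i+y_i-z_i.$$

Lemma 3.2 gives the following four implications.

- If $x_i\in S$, then $z_i=0$, so $\theta_i\ge0$.
- If $z_i\in S$, then $z_i>0$ and $x_i=y_i=0$, so $\theta_i<0$.
- If $s_i\in S$, then $y_i=0$ and $x_i\le1$, so $\theta_i\le D_{ii}$.
- If $y_i\in S$, then $y_i>0$, $x_i=1$ and $z_i=0$, so $\theta_i>D_{ii}$.

Thus $t$ is a common point. □

For $k\ge d+2$, we say that $L$ *respects* a model of dimension $d$ if $u^S$ is null for every incompatible $S$ with $|S|\le d+1$. By Lemma 3.3, if $D\succeq0$ and $k\ge\rho+2$, then every feasible $L$ respects (7).

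## 4 Exactness of $(\mathrm{SDP}_1^k)$

As in Nie et al. (2006), we separate the critical values of the objective. Interpolating those values by a polynomial in $f$ would require a degree that grows with their number. In Sections 4.1 and 4.2, we separate them by polynomials of degree $d$. In Section 4.3, we show that each value carrying positive weight is attained at a KKT point.

### 4.1 A Nullstellensatz for convex sets

The proof of the next lemma averages a signed count of Sperner type. The conversion of such counts into polynomial identities is familiar in proof complexity (Beame et al., 1998). The statement is also related to the known bound on the regularity of monomial ideals of Leray complexes (see Kalai and Meshulam, 2006), which we do not use.

**Lemma 4.1.** *Fix a model of dimension $d$. Let $E\subseteq\Re^N$ be a nonempty affine subspace in which no point has compatible support. Then some linear combination $P$ of monomials of degree $d+1$, each with incompatible support, equals $1$ on $E$.*

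*Proof.* Assume that the $C_j$ are compact. By compactness, there is $\delta>0$ such that

$$\tau(t):=\{j:\operatorname{dist}(t,C_j)\le\delta\}$$

is compatible for every $t\in\Re^d$. The projection of $E$ onto the coordinates outside $\tau(t)$ is therefore an affine space that misses the origin. So there are real numbers $h_{tj}$ with

$$\sum_{j\notin\tau(t)}h_{tj}u_j=1\qquad\forall\,u\in E.\tag{10}$$

Take a cube $B$ whose interior contains the origin and all the $C_j$. Triangulate it by simplices of diameter at most $\delta$. A *labeling* $\ell$ assigns an index $\ell(t)\notin\tau(t)$ to each vertex $t$.

Let $\pi_j(t)$ be the point of $C_j$ nearest to $t$, or the origin if $C_j$ is empty. Let $G_\ell:B\to\Re^d$ be affine on each simplex, with

$$G_\ell(t)=t-\pi_{\ell(t)}(t)$$

at the vertices. Then $G_\ell=\mathrm{id}-\Pi$, where $\Pi$ maps $B$ into its interior. The homotopy $\mathrm{id}-\alpha\Pi$, $0\le\alpha\le1$, has no zero on the boundary of $B$. Hence $G_\ell$ has Brouwer degree one at the origin.

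Suppose that the labels of a simplex with vertices $t_0,\dots,t_d$ are compatible, with common point $p$. The projection inequality gives $G_\ell(t_i)^T(t_i-p)\ge\|G_\ell(t_i)\|^2$. Since $\|G_\ell(t_i)\|>\delta\ge\|t_i-t_0\|$, we obtain

$$G_\ell(t_i)^T(t_0-p)>0\qquad(i=0,\dots,d).$$

So the image of this simplex misses the origin.

There are finitely many labelings. We can therefore choose one $\eta$ near the origin such that, for every $\ell$:

- $G_\ell$ has degree one at $\eta$;
- $\eta$ is not in the image of a simplex with compatible labels;
- $\eta$ is not in any simplex image of dimension less than $d$.

For a $d$-simplex $\sigma$, let $\epsilon_\sigma(\ell)$ be the sign of the Jacobian of $G_\ell$ on $\sigma$ if $\eta\in G_\ell(\sigma)$, and zero otherwise. This number depends only on the labels of $\sigma$, and it vanishes when they are compatible. The degree formula reads

$$\sum_\sigma\epsilon_\sigma(\ell)=1.$$

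Fix $u\in E$. Multiply this equation by $\prod_th_{t,\ell(t)}u_{\ell(t)}$, where $t$ runs over all vertices, and sum over all labelings. By (10), the right-hand side sums to one. In the term for $\sigma$, the factors from vertices outside $\sigma$ also sum to one. Thus

$$\sum_\sigma\ \sum_{\text{labelings }\ell\text{ of }\sigma}\epsilon_\sigma(\ell)\prod_{t\text{ vertex of }\sigma}h_{t,\ell(t)}u_{\ell(t)}=1.$$

The left-hand side is the required polynomial. □

### 4.2 Separating the critical values

In this subsection and the next, $L$ is feasible for $(\mathrm{SDP}_1^k)$ and respects a model of dimension $d$, where $k\ge d+2$. Let $V$ be the set of points of $\Lambda$ at which $u$ has compatible support. By Proposition 2.1(ii), $\varphi$ takes finitely many values on $V$.

**Lemma 4.2.** *Suppose $\psi\in\mathcal P_1$ takes finitely many values on $V$. For all but finitely many real $\lambda$, there is $p_\lambda\in\mathcal P_d$ such that $(\psi-\lambda)p_\lambda-1$ is null.*

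*Proof.* This is clear if $\psi$ is constant on $\Lambda$. Otherwise, take $\lambda\notin\psi(V)$. Apply Lemma 4.1 to the projection of $\Lambda\cap\{\psi=\lambda\}$ onto the $u$-coordinates. The polynomial $1-P\in\mathcal P_{d+1}$ vanishes on the hyperplane $\{\psi=\lambda\}$ of $\Lambda$. So it equals $(\psi-\lambda)p_\lambda$ for some $p_\lambda\in\mathcal P_d$. Since $L$ respects the model, Lemma 3.1 shows that $P$ is null. □

**Proposition 4.3.** *For $\psi$ as in Lemma 4.2, there are distinct reals $\lambda_1,\dots,\lambda_a$ and non-null $g_1,\dots,g_a\in\mathcal P_d$ such that $1-\sum_ig_i$ and all $(\psi-\lambda_i)g_i$ are null. Moreover,*

$$\sum_iL(g_i^2)=1,\qquad L(\psi)=\sum_i\lambda_iL(g_i^2).\tag{11}$$

*Proof.* Let $\mathcal H\subseteq\mathcal H'$ be the quotients of $\mathcal P_d$ and $\mathcal P_{d+1}$ by their null polynomials, with inner product $L(pq)$. By Lemma 3.1, multiplication by $\psi$ is a well-defined map $\mathcal H\to\mathcal H'$. Write it as $M+K$, where $M$ maps into $\mathcal H$ and $K$ maps into the orthogonal complement of $\mathcal H$.

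The operator $M$ is symmetric, since $\langle Mp,q\rangle=L(\psi pq)$. Decompose $1=\sum_ig_i$ in $\mathcal H$ into nonzero eigenvectors of $M$ with distinct eigenvalues $\lambda_i$. This gives (11).

Lemma 4.2 says that $(M-\lambda)p_\lambda=1$ and $Kp_\lambda=0$. If $\lambda$ is not an eigenvalue of $M$, the first equation gives $p_\lambda=\sum_ig_i/(\lambda_i-\lambda)$. Hence

$$\sum_i\frac{Kg_i}{\lambda_i-\lambda}=0$$

for infinitely many $\lambda$. This rational function vanishes identically, so every $Kg_i$ is zero. Therefore $\psi g_i=\lambda_ig_i$ in $\mathcal H'$. □

### 4.3 Proof of exactness

The next argument adapts the sweep that Wegner (1975) used for intersection patterns of convex sets.

**Proposition 4.4.** *Let $k\ge2d+1$, and let $g\in\mathcal P_d$ be non-null. There is a set $S$ with $|S|\le d$ such that $q=gu^S$ is non-null and $\xi_q$ is a KKT point.*

*Proof.* Assume that the $C_j$ are compact. For compatible $S$, let $t(S)$ be the unique point of least norm in $\bigcap_{j\in S}C_j$, and let $\nu(S):=\|t(S)\|$.

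Every compatible $S'$ has a subset $S''$ with $|S''|\le d$ and $\nu(S'')=\nu(S')$. If $\nu(S')=0$, take $S''=\emptyset$. Otherwise, apply Helly's theorem to the sets $C_j$, $j\in S'$, together with the open ball of radius $\nu(S')$ about the origin. Some subfamily with at most $d+1$ members has empty intersection, and it must include the ball.

Among the sets $S$ with $|S|\le d$ and $gu^S$ non-null, choose one that maximizes $\nu(S)$. The empty set is a candidate, and all candidates are compatible by Lemma 3.1. Put $q=gu^S$.

Consider $j$ with $t(S)\notin C_j$, and let $S'=S\cup\{j\}$. If $S'$ is incompatible, then $u^{S'}$ is null. If $S'$ is compatible, then $\nu(S'')=\nu(S')>\nu(S)$, so $gu^{S''}$ is null by the choice of $S$.

In either case, $q^2u_j$ is the product of a null polynomial and another polynomial, with degrees summing to at most $4d+1\le2k-1$. Lemma 3.1 gives $L(q^2u_j)=0$.

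Thus the support of $u$ at $\xi_q$ lies in $\{j:t(S)\in C_j\}$, and so contains no conflicting pair. Since $\xi_q\in\Lambda$ and $u\ge0$ there, $\xi_q$ is a KKT point. □

**Proposition 4.5.** *If $k\ge2d+1$, then $L(f)\ge f^*$. If equality holds, then the $x$-part of $\xi_{u^S}$ is a global minimizer for some non-null $u^S$ with $|S|\le d$.*

*Proof.* Apply Proposition 4.3 with $\psi=\varphi$. For each $i$, Proposition 4.4 supplies $q=g_iu^S$ such that $\xi_q$ is a KKT point. Since $(\varphi-\lambda_i)g_i$ is null, Lemma 3.1 gives $L(q^2(\varphi-\lambda_i))=0$. Hence

$$\lambda_i=\varphi(\xi_q)=f(\xi_q)\ge f^*.$$

By (11), $L(f)=L(\varphi)\ge f^*$.

If equality holds, then $a=1$ and $\lambda_1=f^*$. We may then take $g_1=1$, and the point just constructed is optimal. □

**Theorem 4.6.** *Suppose (2) holds with $D\succeq0$. Then $(\mathrm{SDP}_1^k)$ is exact for (3) whenever $k\ge2\rho+1$. In particular, $(\mathrm{SDP}_1^{2r+1})$ is exact for the Box QP (1).*

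*Moreover, for every optimal $L$ at such an order, there is a monomial $q$ in $u$ of degree at most $\rho$ such that $L(q^2)>0$ and $L(q^2x)/L(q^2)$ is a global minimizer.*

*Proof.* By Lemma 3.3, every feasible $L$ respects the model (7). Apply Proposition 4.5 with $d=\rho$. □

### 4.4 The convex hull of the KKT points

For generic $c$, a lower order gives a stronger conclusion.

**Theorem 4.7.** *Consider (1), where $Q$ satisfies (2) with $D\succeq0$. For all $c$ outside a finite union of hyperplanes depending on $Q$, the following hold.*

*(i) If $k\ge r+2$, the pairs $(L(x),L(xx^T))$ with $L$ feasible for $(\mathrm{SDP}_1^k)$ form the convex hull of the pairs $(x,xx^T)$ at KKT points.*

*(ii) If $k\ge r+3$, the same holds for $(\mathrm{SDP}_{12}^k)$ and the KKT points satisfying (5).*

*Proof.* Use the model (7), of dimension $d\le r$. At a point of $V$, each index $i$ satisfies one of

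$$x_i=y_i=0,\qquad y_i=z_i=0,\qquad s_i=z_i=0.$$

Fix one alternative for each $i$, and let $F$ collect the indices with the second. Then $x_{F^c}$ is fixed, $x$ determines $u$, and

$$Q_{FF}x_F=-c_F-Q_{FF^c}x_{F^c}.$$

If $Q_{FF}$ is singular, solvability confines $c$ to a hyperplane. Excluding these finitely many hyperplanes makes $V$ finite.

Proposition 4.3 now applies to every affine $\psi$, and shows that $\psi^{d+1}-\sum_i\lambda_i^{d+1}g_i$ is null. Such powers span $\mathcal P_{d+1}$, so $\mathcal H'=\mathcal H$.

We finish with the flatness argument of Curto and Fialkow (1996). Multiplication by $u_j$ is a symmetric operator $M_j$ on $\mathcal H$. These operators commute, because $\langle M_iM_jp,q\rangle=L(u_iu_jpq)$. Decompose $1$ into orthogonal joint eigenvectors $g$. The eigenvalues belonging to $g$ are the coordinates of $\xi_g$, and

$$L(p)=\sum_gL(g^2)\,p(\xi_g)\qquad\forall\,p\in\mathcal P_2.$$

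Taking $p=x_iz_i$ and $p=s_iy_i$ shows that each $\xi_g$ is a KKT point.

If $k\ge d+3$, then each $g\cdot(w_i-w_i(\xi_g))$ is null by Lemma 3.1. So (9) with $v=g\,(w\circ h)$, $h\in\Re^n$, gives (5) at $\xi_g$. The reverse inclusions follow by taking point evaluations. □

## 5 Exactness of $(\mathrm{SDP}_{12}^k)$ Over the Simplex

The second-order conditions let us drop the sign restriction on $D_{ii}$ for variables with no explicit upper bound. They limit how many of these variables can be positive, and this limit can itself be expressed by convex sets.

Let $J:=\{i:D_{ii}<0\}$, and assume $J\cap U=\emptyset$.

**Lemma 5.1.** *Let $L$ be feasible for $(\mathrm{SDP}_{12}^k)$, where $k\ge\rho+2$. If $I\subseteq J$ and $|I|=\rho+1$, then $x^I$ is null.*

*Proof.* Choose $h\ne0$ supported on $I$ and orthogonal to $T$. Then $Ah=0$ and $Rh=0$, so $h^TQh=h^TDh<0$. The vector $v=x^Ih$ is admissible in (9), because $w_i=x_i$ for $i\in I$. Thus $(h^TQh)\,L((x^I)^2)\ge0$, which forces $L((x^I)^2)=0$. □

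**Theorem 5.2.** *Suppose (2) holds with $D_{ii}\ge0$ for all $i\in U$. Then $(\mathrm{SDP}_{12}^k)$ is exact for (3) whenever $k\ge6\rho+1$. In particular, over the simplex $\{x\ge0:e^Tx=1\}$, order $6r+7$ is exact for every diagonal $D$.*

*Proof.* Let $\Omega\subseteq\Re^{2\rho}$ be the convex set of monic univariate polynomials $\omega$ of degree $2\rho$ that are nonnegative on $\Re$. We define a model of dimension $3\rho$ inside $T\times\Omega$. For $i\notin J$, take the products of the sets (7) with $\Omega$. For $i\in J$, assign

$$x_i:\ T\times\{\omega\in\Omega:\omega(i)=0\},\qquad z_i:\ T\times\{\omega\in\Omega:\omega(i)>0\}.$$

Let $L$ be feasible, and suppose $u^S$ is non-null with $|S|\le3\rho+1$. By Lemmas 3.1 and 3.3, the members of $S$ with indices outside $J$ have a common point $t\in T$.

Let $I:=\{i\in J:x_i\in S\}$. Lemmas 3.1 and 5.1 give $|I|\le\rho$. Lemma 3.2 gives $z_i\notin S$ for $i\in I$. Define

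$$\omega(\zeta):=\zeta^{2(\rho-|I|)}\prod_{i\in I}(\zeta-i)^2.$$

Then $(t,\omega)$ lies in the sets of all members of $S$. So $L$ respects the model, and Proposition 4.5 applies with $d=3\rho$. For the simplex, $U=\emptyset$ and $\rho\le r+1$. □

## 6 Comparison With Other Relaxations

We return to (1) and show that each ingredient of Theorem 4.6 is needed.

### 6.1 Relaxations without optimality conditions

An *objective-independent relaxation of size $\sigma$* consists of an affine slice $\mathcal S$ of the cone of $\sigma\times\sigma$ positive semidefinite matrices, together with points $Y(x)\in\mathcal S$ for $0\le x\le e$. Neither may depend on $(Q,c)$. For each instance, one minimizes over $\mathcal S$ an affine function that equals $f(x)$ at every $Y(x)$. Shor's relaxation, SDP-RLT, and every level of the usual Lasserre hierarchy have this form.

Bodirsky et al. (2022) showed that the copositive cone of order five has no exact semidefinite representation. We prove a bound that tolerates large errors. It uses the Horn form

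$$H(p):=(p_1+\dots+p_5)^2-4(p_1p_2+p_2p_3+p_3p_4+p_4p_5+p_5p_1).$$

This form is nonnegative for $p\ge0$, but $H(\alpha_1^2,\dots,\alpha_5^2)$ is not a sum of squares (Hall and Newman, 1963; Parrilo, 2000).

**Lemma 6.1.** *For every $j\ge1$, there are $M$ and $\varepsilon>0$ such that*

$$F(\chi):=H(\bar\chi_1,\dots,\bar\chi_5)+\varepsilon$$

*is not a sum of squares of polynomials of degree at most $j$ on $\{0,1\}^{5M}$. Here $\bar\chi_i$ is the average of the $i$-th block of $M$ coordinates.*

*Proof.* Suppose that a representation exists for every $M$, with $\varepsilon=1/M$. Let the coordinates be independent random bits, with mean $p_i=\sin^2\alpha_i$ in block $i$. Then

$$\mathbb E F=H(p)+\frac1M\Big(1+\sum_ip_i(1-p_i)\Big).$$

For multilinear $q$ of degree at most $j$, expansion about the mean gives

$$\mathbb E\,q^2=\sum_{|I|\le j}\big(\partial_Iq(\mathbb E\chi)\big)^2\prod_{l\in I}\operatorname{Var}\chi_l.$$

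Each variance has the form $(\sin\alpha_i\cos\alpha_i)^2$. So $\mathbb EF$ is a sum of squares of trigonometric polynomials of degree at most $2j$ in $\alpha$.

These sums form a closed cone, since in an orthonormal basis the trace of a Gram matrix equals the integral of the function. Letting $M\to\infty$, we find that $H(\sin^2\alpha_1,\dots,\sin^2\alpha_5)$ is such a sum.

This function vanishes to order four at the origin, so each polynomial being squared vanishes to order two. Comparing quartic Taylor terms expresses $H(\alpha_1^2,\dots,\alpha_5^2)$ as a sum of squares, a contradiction. □

We use the following consequence of Lee et al. (2015, Theorem 1.8). Suppose $F:\{0,1\}^{l}\to\Re_+$ is not a sum of squares of polynomials of degree at most $j$. For $n'\ge2l$, consider the matrix with entries $F(\chi_I)$, indexed by the $l$-subsets $I\subseteq\{1,\dots,n'\}$ and by $\chi\in\{0,1\}^{n'}$. Any factorization $F(\chi_I)=\operatorname{trace}(Z_IY_\chi)$ with $Z_I,Y_\chi\succeq0$ has order at least $C(n'/\log n')^{j/2}$, where $C>0$ depends only on $F$.

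**Theorem 6.2.** *Fix $a,\delta>0$. For all sufficiently large $n$, every objective-independent relaxation of size at most $n^a$ has value below $-n^{2-\delta}$ on some instance of (1) with*

$$c=0,\qquad Q\in\{0,\pm1\}^{n\times n},\qquad\operatorname{rank}Q\le5,\qquad f^*=0.$$

*The relaxation $(\mathrm{SDP}_1^{11})$ is exact on all these instances.*

*Proof.* Assume $\delta<1$. Choose $j>8a/\delta$, and take $F,M,\varepsilon$ from Lemma 6.1. Form $n'=\lfloor n^{\delta/4}\rfloor$ disjoint groups of $\kappa=\lfloor n/n'\rfloor$ variables each.

Given a set $I$ of $5M$ groups, divide it in increasing order into five blocks of $M$ groups. Let $f_I$ be $\frac12H$ evaluated at the five block sums. This instance has the stated properties.

For $\chi\in\{0,1\}^{n'}$, let $x(\chi)$ equal $\chi_l$ on group $l$ and zero outside the groups. With $\beta:=\frac12\kappa^2M^2$,

$$f_I(x(\chi))+\beta\varepsilon=\beta F(\chi_I).$$

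For large $n$, we have $\beta\varepsilon\ge n^{2-\delta}$. Suppose that all the relaxed values are at least $-n^{2-\delta}$. Then each relaxed objective plus $\beta\varepsilon$ is nonnegative on $\mathcal S$.

Restrict to the smallest face of the semidefinite cone containing $\mathcal S$, so that Slater's condition holds. By duality, each of these affine functions equals $\operatorname{trace}(Z_IY)+\gamma_I$ on $\mathcal S$, with $Z_I\succeq0$ and $\gamma_I\ge0$. This standard step (Gouveia et al., 2013) factors $F(\chi_I)$ with order at most $n^a+1$. Since $\delta j/8>a$, it contradicts the bound of Lee et al. for large $n$.

The last claim is Theorem 4.6 with $D=0$ and $r=5$. □

### 6.2 Linear relaxations of the optimality conditions

Let $(\mathrm{RLT}^k)$ minimize $L(f)$ over functionals on $\mathcal P_k$ with $L(1)=1$ that are nonnegative on all monomials in $u$ and vanish on all multiples of $x_iz_i$ and $s_iy_i$, up to degree $k$.

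**Proposition 6.3.** *Let $c=0$ and $Q_{ij}=4(i-j)^2-2$. Then $\operatorname{rank}Q\le3$ and $f^*=-1$, but $(\mathrm{RLT}^k)$ has value at most $-n/k$ for $2\le k\le n$.*

*Proof.* Each column of $Q$ is a quadratic function of the row index, which gives the rank bound. Since $Q_{ii}<0$, the minimum is attained at a vertex. A vertex with $l$ ones has value at least $2l(l-1)-l^2\ge-1$, and $f(e_i)=-1$.

The origin and all $e_i$ are KKT points. Using their multipliers, define

$$L(p):=\frac1k\sum_{i=1}^np(e_i)-\frac{n-k}{k}\,p(0).$$

Then $L(1)=1$, $L(f)=-n/k$, and the complementarity constraints hold.

At the origin, $x=y=z=0$. So the negative term affects only monomials in $s$ alone. If such a monomial has $l\le k$ distinct variables, its value under $L$ is $(k-l)/k\ge0$. □

### 6.3 The sign of $D$ and the growth of the order

We use the knapsack functional of Grigoriev (2001); see also Laurent (2003). For odd $n$, it is a linear functional $L_0$ on the polynomials in $x$ of degree at most $n-1$, with $L_0(1)=1$. It is nonnegative on squares, and it vanishes on multiples of $x_i^2-x_i$ and of $\psi:=2e^Tx-n$.

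**Proposition 6.4.** *Let $n\ge3$ be odd and $f=\psi^2+8\sum_ix_i(1-x_i)$, so that $Q=8ee^T-16I$. Then $(\mathrm{SDP}_{12}^k)$ is not exact for $1\le k\le(n-1)/2$.*

*Proof.* The function is concave in each coordinate, so its minimum is attained at a vertex and equals $1$.

Define $L$ by substituting $s=e-x$, $y=8x$ and $z=4\psi e+8(e-x)$, which satisfy (4), and then applying $L_0$. Modulo $\psi$ and the $x_i^2-x_i$, every $u_j$ is a positive multiple of $x_i^2$ or $(1-x_i)^2$. The products $x_iz_i$, $s_iy_i$ and $w_i$ vanish modulo the same polynomials. Hence (8) and (9) hold, while $L(f)=0$. □

Thus Theorem 4.6 fails for negative $D$, even with $r=1$ and with the second-order conditions added. The same example with $D=0$ and $r=n$ shows that the order $2r+1$ is asymptotically within a factor of four of the best possible.

## 7 Conclusion

The optimality conditions of Box QP do not improve Shor's bound, but they make the moment relaxation of order $2r+1$ exact for every Hessian that is a nonnegative diagonal plus a matrix of rank at most $r$. Already at rank five, no polynomial-size objective-independent SDP can match this. Over the simplex, the second-order conditions give exactness at order $6r+7$ for arbitrary diagonals.

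These results concern the strength of the relaxations. The SDPs are large, and we have not studied their numerical solution. Two questions remain open here: whether order $r+O(1)$ suffices in Theorem 4.6 for every $c$, as it does for generic $c$ over the box, and whether the second-order conditions are necessary in Theorem 5.2.
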